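# A Short Proof of the Sign-Sketch Support Recovery Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of Haupt and Baraniuk's theorem on the Sign-Sketch procedure, which recovers the support of a fixed sparse vector from measurements corrupted by Gaussian noise and random outliers. The hypotheses and constants are those of the original theorem. Averaging over a single random sign gives one inequality that covers all coordinates, on and off the support, and replaces the original case analysis and nested conditioning. The argument also extends the theorem when the outliers are independent of one another, of the matrix, and of the noise. In that setting, $O(k\log n)$ one-bit measurements recover the support of a fixed $k$-sparse vector in $\mathbb{R}^n$ with high probability, for any fixed positive signal-to-noise ratio and any fixed outlier probability below $1$. The original theorem requires an outlier probability below $1/2$.**

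***Index Terms*—Support recovery, Sign-Sketch, Count-Sketch, one-bit compressive sensing, outliers, symmetrization.**

## I. Introduction

### A. Motivation

In compressive sensing, a sparse vector is observed through a small number of linear measurements, and a basic task is to locate its nonzero entries. Haupt and Baraniuk [1] showed that a voting rule called *Sign-Sketch* does this despite Gaussian noise and outliers of arbitrary size, even when only the sign of each measurement is kept. Every coordinate receives several votes, and it is selected when its votes are sufficiently unbalanced.

The proof in [1] analyzes a vote in two different ways. On the support, it conditions successively on the absence of collisions and outliers, and then examines the sign of the noise. Off the support, it appeals to symmetry. We show that the symmetry argument, applied to every coordinate, makes the separate treatment unnecessary.

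### B. Problem Specification

Fix $x\in\mathbb{R}^n$ with support $\mathcal S=\{i:x_i\ne0\}$ of size $k$, where $1\le k<n$, and put $x_{\min}=\min_{i\in\mathcal S}|x_i|$. We observe

$$y=Ax+w+o. \tag{1}$$

Here $A$ is the random $m\times n$ matrix described in Section II, and $w\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma>0$. The entries of the outlier vector $o$ are independent, and each is nonzero with probability at most $q$. Their distributions are otherwise arbitrary. The goal is to determine $\mathcal S$ from $A$ and $y$.

We take $A$, $w$, and $o$ to be independent. This assumption is implicit in [1]. Section V shows that it can be weakened considerably, but not dropped.

### C. Our Contributions

Our main contribution is a simpler proof of Theorem 1 of [1]. It rests on the inequality

$$\frac{\operatorname{sgn}(a+z)+\operatorname{sgn}(a-z)}{2}\ \ge\ \mathbf 1\{|z|<a\},\qquad a\ge0,\ z\in\mathbb{R}, \tag{2}$$

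where $\operatorname{sgn}(0)=0$. To verify it, note that the numerator is $\operatorname{sgn}(z+a)-\operatorname{sgn}(z-a)$. This is nonnegative by monotonicity, and it equals $2$ when $|z|<a$.

In our application, $a$ is the contribution of one coordinate to a measurement and $z$ is everything else in that measurement. Coordinates off the support correspond to $a=0$. On average, a large $z$ can neutralize a vote but cannot reverse it. This is also why the proof extends to every $q<1$ under the model above.

The symmetrization idea is known from work on Count-Sketch, notably [2], [3]. We contribute its use as a proof of the full theorem of [1], and the resulting wider range of parameters.

### D. Outline

Section II recalls the measurement matrices and two standard tail bounds. Section III states the procedure and the results. Section IV compares the argument with earlier work, and Section V examines the outlier model. The proofs are in the Appendix, where Part A contains the entire proof of the main theorem.

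## II. Review: Sketching Matrices and Tail Bounds

We use the Count-Sketch matrices of [4], in the notation of [1]. Given $R,T\in\mathbb N$ and $\alpha>0$, a matrix $A\sim\mathcal A(R,T,n,\alpha)$ has $T$ blocks of $R$ rows, so $m=RT$. In block $t$, column $j$ has a single nonzero entry $s_{t,j}$, located in row $h_{t,j}$. The values $s_{t,j}$ are uniform on $\{-\alpha,\alpha\}$, the rows $h_{t,j}$ are uniform on $\{1,\dots,R\}$, and all these variables are independent. Indexing measurements by block and row, (1) becomes

$$y_{t,r}=\sum_{j:\,h_{t,j}=r}s_{t,j}x_j+w_{t,r}+o_{t,r}.$$

Like [1], we need two textbook bounds. We include their proofs for completeness.

First, if $g\sim\mathcal N(0,\sigma^2)$, $g'$ is an independent copy, and $u\ge0$, then

$$\Pr(|g|\ge u)\le\Pr(g^2+g'^2\ge u^2)=e^{-u^2/(2\sigma^2)}. \tag{3}$$

The second is Hoeffding's inequality [5]. If $V_1,\dots,V_T\in[-1,1]$ are independent with means at least $\nu$, and $\delta>0$, then

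$$\Pr\Big(\frac1T\sum_{t=1}^TV_t\le\nu-\delta\Big)\le e^{-T\delta^2/2}. \tag{4}$$

Indeed, the second derivative of $\theta\mapsto\log\mathbb E e^{-\theta V_t}$ is the variance of a distribution on $[-1,1]$, so it is at most $1$. Hence $\mathbb Ee^{-\delta V_t}\le e^{-\nu\delta+\delta^2/2}$, and Markov's inequality applied to $e^{-\delta\sum_tV_t}$ gives (4).

## III. The Sign-Sketch Procedure

Block $t$ casts the vote $v_{t,i}=\operatorname{sgn}(s_{t,i}\,y_{t,h_{t,i}})$ on coordinate $i$. For a threshold $\tau$, the procedure of [1] computes

$$\widehat x_i=\frac1T\sum_{t=1}^Tv_{t,i},\qquad \widehat{\mathcal S}=\{i:|\widehat x_i|>\tau\}. \tag{5}$$

### A. Main Results

**Theorem 1 (Haupt and Baraniuk [1]).** *Under the model of Section I-B with $A\sim\mathcal A(R,T,n,\alpha)$, set*

$$\widetilde p=\frac{k-1}{R}+\frac12\exp\Big(-\frac{\alpha^2x_{\min}^2}{2\sigma^2}\Big)+q .$$

*Suppose that $\widetilde p<1/2$, that $0<\tau<1-2\widetilde p$, and that for a given $\lambda>0$,*

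$$T\ge\max\left\{\frac{2\log\big(4k(n-k)^\lambda\big)}{(1-2\widetilde p-\tau)^2},\ \frac{2\log\big(4(n-k)^{\lambda+1}\big)}{\tau^2}\right\}.$$

*Then $\Pr(\widehat{\mathcal S}\ne\mathcal S)\le(n-k)^{-\lambda}$.*

Replacing $y$ by its entrywise sign changes no vote, so the one-bit result of [1] follows at once.

**Corollary 1 ([1]).** *Theorem 1 remains true if only $\operatorname{sgn}(y)$ is observed.*

The hypothesis $\widetilde p<1/2$ forces $q<1/2$ and $R>2(k-1)$. Our proof shows that the procedure needs neither restriction.

**Corollary 2.** *Under the model of Section I-B with $A\sim\mathcal A(R,T,n,\alpha)$, set*

$$\mu_\star=\Big(1-\frac1R\Big)^{k-1}(1-q)\operatorname{erf}\Big(\frac{\alpha x_{\min}}{\sqrt2\,\sigma}\Big),$$

*with the convention $0^0=1$. If $0<\tau<\mu_\star$, then, whether $y$ or $\operatorname{sgn}(y)$ is observed,*

$$\Pr(\widehat{\mathcal S}\ne\mathcal S)\le k\,e^{-T(\mu_\star-\tau)^2/2}+2(n-k)\,e^{-T\tau^2/2}.$$

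### B. Sample and Computational Complexity

Let $q<1$, and choose $R=k$ and $\tau=\mu_\star/2$ in Corollary 2. The error probability is then at most $\eta\in(0,1)$ once $T\ge8\mu_\star^{-2}\log(2n/\eta)$. Since $(1-1/k)^{k-1}\ge1/e$, it suffices to take

$$m=k\left\lceil\frac{8e^2\log(2n/\eta)}{(1-q)^2\operatorname{erf}^2\!\big(\alpha x_{\min}/(\sqrt2\,\sigma)\big)}\right\rceil$$

measurements. For fixed $q<1$, fixed $\alpha x_{\min}/\sigma>0$, and $\eta$ a fixed negative power of $n$, this is $O(k\log n)$. Acquisition and decoding then take $O(nT)=O(n\log n)$ operations.

## IV. Connections with Existing Work

The only earlier proof of Theorem 1 that we know is the one in [1]. It is already elementary, and we retain its tail bounds and its union bound over coordinates. The simplification lies in the analysis of a vote.

On the support, [1] conditions in three stages and identifies the law of the product of a matrix entry and a noise variable. Off the support, it shows that the estimate is symmetric and has no atom at zero. It then gives a concentration argument for each case. Here (2) handles the vote for every coordinate, using no property of the noise other than independence. Missed and falsely selected coordinates become lower-tail events of the same form, and the noise model enters through a single three-term union bound.

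The closest ideas come from the sketching literature. Minton and Price [2, Lemma 3.3] show that a median of independent symmetric errors concentrates as soon as each error is small with some positive probability. Cohen et al. [3] study sign-alignment estimators for heavy hitters, which are close relatives of Sign-Sketch. Their Remark 3.3 identifies the bias of a vote with the probability that the coordinate outweighs the rest of its bucket. Inequality (2) is a pointwise form of that observation.

Tolerance of a majority of outliers also has precedent. For Gaussian designs and unquantized responses, d'Orsi, Novikov, and Steurer [6] obtain consistent regression, including sparse regression by coordinatewise medians, when most responses carry outliers independent of the design. Nakos [7] uses sign agreement in a different one-bit sketch to find heavy coordinates.

## V. Discussion

The description of the outliers in [1] leaves their values unspecified, so it is natural to ask how much those values may depend on the other variables.

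Some restriction is necessary. Suppose each row is marked for corruption independently with probability $q>0$, and an adversary who sees $A$ and $w$ chooses the outlier values. Fix $i\notin\mathcal S$. Whenever row $h_{t,i}$ of block $t$ is marked, the adversary can force $v_{t,i}=1$. Then $\widehat x_i\to q$ in probability as $T\to\infty$. The procedure therefore fails for $\tau<q$, although Theorem 1 permits such thresholds.

This attack uses the signs in a column outside the support. Hiding those signs is enough to restore the theorem.

**Proposition 1.** *Keep the assumptions on $A$ and $w$. Let rows be marked independently of one another and of $(A,w)$, each with probability at most $q$, and let $o$ vanish on unmarked rows. Suppose that the array $(s_{t,j})_{t\le T,\,j\notin\mathcal S}$ is independent of the collection consisting of $w$, $o$, all $h_{t,j}$, and all $s_{t,j}$ with $j\in\mathcal S$. Then Theorem 1 and Corollary 1 still hold.*

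The outlier values may thus depend on one another and on $Ax+w$, which covers random sign flips and erasures. We make no such claim for Corollary 2.

## Appendix

### A. Proof of Theorem 1

Fix a coordinate $i$ and a sign $\epsilon\in\{-1,1\}$ with $\epsilon x_i\ge0$. Both signs qualify when $i\notin\mathcal S$. Put $a=\alpha|x_i|$ and

$$z_{t,i}=y_{t,h_{t,i}}-s_{t,i}x_i=\sum_{\substack{j\in\mathcal S\setminus\{i\}\\ h_{t,j}=h_{t,i}}}s_{t,j}x_j+w_{t,h_{t,i}}+o_{t,h_{t,i}}.$$

Then $\epsilon v_{t,i}=\operatorname{sgn}(a+\xi z_{t,i})$, where $\xi=\epsilon s_{t,i}/\alpha$ is a fair sign independent of $z_{t,i}$. Averaging over $\xi$ and using (2) gives

$$\mathbb E[\epsilon v_{t,i}]\ \ge\ \Pr(|z_{t,i}|<a). \tag{6}$$

The right side is always nonnegative. For $i\in\mathcal S$ it is at least $\mu:=1-2\widetilde p$. Indeed, $|z_{t,i}|\ge a$ requires row $h_{t,i}$ to contain another support coordinate, an outlier, or noise of magnitude at least $\alpha x_{\min}$. By (3), these events have total probability at most

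$$\frac{k-1}{R}+q+e^{-\alpha^2x_{\min}^2/(2\sigma^2)}\le2\widetilde p .$$

If $\widehat{\mathcal S}\ne\mathcal S$, then either $\epsilon\widehat x_i\le\tau$ for one of the $k$ pairs $(i,\epsilon)$ with $i\in\mathcal S$, or $\epsilon\widehat x_i\le-\tau$ for one of the $2(n-k)$ pairs with $i\notin\mathcal S$. Votes from different blocks are independent, so (4) yields

$$\Pr(\widehat{\mathcal S}\ne\mathcal S)\le k\,e^{-T(\mu-\tau)^2/2}+2(n-k)\,e^{-T\tau^2/2}. \tag{7}$$

By the hypothesis on $T$, the two terms are at most $\frac14(n-k)^{-\lambda}$ and $\frac12(n-k)^{-\lambda}$. ∎

### B. Proof of Corollary 2

The derivation of (7) uses only that $0<\tau<\mu$ and that $\mu$ bounds the right side of (6) from below for $i\in\mathcal S$. Given $h_{t,i}$, the three events listed after (6) are independent. Their complements have probabilities $(1-1/R)^{k-1}$, at least $1-q$, and $\operatorname{erf}(\alpha x_{\min}/(\sqrt2\sigma))$. We may therefore take $\mu=\mu_\star$. ∎

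### C. Proof of Proposition 1

We check that both terms of (7) remain valid with $\mu=1-2\widetilde p$.

For $i\notin\mathcal S$, condition on the collection named in the proposition. This determines $y$ and all $h_{t,i}$, while the $s_{t,i}$ remain independent and symmetric. The votes are then independent with mean zero, so (4) applies as before.

For $i\in\mathcal S$, let $\epsilon=\operatorname{sgn}(x_i)$ and let $v^0_{t,i}$ be the vote computed with $o=0$. Define $V_t=-1$ if row $h_{t,i}$ of block $t$ is marked, and $V_t=\epsilon v^0_{t,i}$ otherwise. The $V_t$ are independent and satisfy $V_t\le\epsilon v_{t,i}$. Applying the first two paragraphs of Part A with $o=0$ gives

$$\mathbb EV_t\ge\mathbb E[\epsilon v^0_{t,i}]-2q\ge1-\frac{k-1}{R}-e^{-\alpha^2x_{\min}^2/(2\sigma^2)}-2q\ge\mu .$$

Now apply (4) to the $V_t$. As before, quantizing $y$ to its sign changes no vote. ∎
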